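\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Strongly Convex Sums of Smooth Non-Convex Costs: Nearly Tight Bounds on Function Values and, for Many Agents, on Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ agents with $L$-smooth, possibly non-convex costs on $\mathbb{R}^m$, whose average is $L_0$-smooth and $\chi$-strongly convex. Let
\[
K=\min\{1+n^{-1/4}\sqrt{L/\chi},\ \sqrt{L_0/\chi},\ m\}.
\]
We prove that locating the minimizer takes $nmK$ local function values, up to logarithmic factors, once $m$ is above and the relative error is below an absolute constant. The lower bound covers all randomized algorithms with exact real values. When $n\ge m^{220}$, we prove that the number of broadcast bits needed is also $nmK$ up to logarithmic factors. This holds even if each agent knows its cost completely, computes without limit and sends arbitrary messages over any number of rounds. For Lipschitz costs with a convex sum, at sufficiently small inverse-polynomial accuracy, both complexities are $nm^2$ up to logarithmic factors, with the same restriction on $n$ for bits. The proofs hide a Wishart matrix under zero-sum Gaussian masks and show that, in both models, the transcript acts approximately as a Gaussian measurement of small effective dimension.
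\end{abstract}

\section{Introduction}
Networked agents often have to minimize a sum of costs that they hold separately. Most of the theory assumes that every cost is convex. Gade and Vaidya \cite{GV} showed that convexity of the sum can suffice for convergence. Pang and Hu \cite{PH} showed that agents can then approach the optimum from function values alone, using Gaussian smoothing \cite{NS}. These results are asymptotic. They do not say how many evaluations or how much communication the problem requires. This paper studies both quantities.

\subsection{Motivating Example}\label{sec:mot}
Non-convex local costs arise in \cite{GV,PH} from a privacy mechanism. Neighbors exchange random functions, so that agent $i$ replaces its convex cost $F_i$ by
\[
f_i=F_i+h_i,\qquad h_1+\dots+h_n=0 .
\]
The masks $h_i$ leave the minimizer unchanged, but they obscure the global cost until many agents have been consulted.

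Evaluating all $n$ costs at a common point removes the masks. One global gradient then takes about $nm$ values. An algorithm might hope to do much better by sampling agents and directions, reusing old information or compressing its messages. We show that, on some masked quadratics, all such devices together cannot substantially beat the price of $K$ global gradients.

\subsection{Literature Review}
For strongly convex sums of smooth non-convex functions, variance reduction uses $\tilde O(n+n^{3/4}\sqrt{L/\chi})$ local gradients \cite{SS,AZX}, and a decentralized method is given in \cite{LL}. Zhou and Gu \cite{ZG} proved lower bounds of this form for gradient-span algorithms in high dimension. A lower bound on gradients does not give the additional factor $m$ paid by gradient-free methods.

For a single convex function, $\tilde O(m^2)$ values suffice \cite{Pr,LSV}. Nearly matching lower bounds for exact values were obtained by Kerger \cite{Ke} and by Zhang et al.\ \cite{ZZ}. The work closest to ours is that of Dorn et al.\ \cite{Do}, who proved that one quadratic requires $\Omega(m\min\{m,\sqrt{L/\chi}\})$ values. They use Wishart matrices, which also served as hard instances in \cite{BH}. Their proof compares the mean of a matrix with the mean of its inverse on affine slices, and combines this with a trace identity. We adapt both ideas. With several masked agents, the posterior is no longer a Wishart law on an affine slice, and one must also show that $n$ queries are worth only about one measurement.

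Bit complexity was introduced to distributed optimization by Tsitsiklis and Luo \cite{TL}. Later bounds for unrestricted protocols concern the dependence on dimension, precision and number of agents \cite{VWW,KA,Gh}, or exact problems for shared matrices over finite fields \cite{LSWW}. Bounds that grow as the square root of the condition number have been proved under restrictions on the local operations or the compression \cite{AS,HHY}. Arjevani and Shamir \cite{AS} asked for multi-round lower bounds without such restrictions. Our treatment of bits is related in spirit to \cite{HLY}, where protocols for sums over finite groups with many players are reduced to linear sketches.

With $K$ as in the abstract, for large $m$ and small relative error, our contributions are the following.
\begin{enumerate}
\item For every $n$, the number of function values needed is $\tilde\Theta(nmK)$. The lower bound has no span, precision or locality restriction. The upper bound follows from known methods.
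\item For $n\ge m^{220}$, the number of broadcast bits needed is $\tilde\Theta(nmK)$. To our knowledge, this is the first nearly tight bit bound for this problem that depends on the condition numbers and holds for arbitrary protocols. The exponent $220$ is not optimized.
\item For the Lipschitz class of \cite{PH}, at accuracy below $c/(m^2\sqrt{n\log(en)})$, the number of values needed is $\tilde\Theta(nm^2)$. So is the number of bits when $n\ge m^{220}$.
\end{enumerate}
Sec.~\ref{sec:form} defines the problem. Sec.~\ref{sec:main} proves the bounds, and Sec.~\ref{sec:ex} interprets them.

\textbf{Notations:} We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for operator norms. The symmetric $m\times m$ matrices form a Euclidean space $\mathbb S$ of dimension $d=m(m+1)/2$. The centered Gaussian density with covariance $\Sigma$ is $\phi_\Sigma$. The letters $c,C$ denote positive absolute constants that may change. Tildes hide powers of $\log(nmL/(\chi\varepsilon))$, or of $\log(nm/\varepsilon)$ for Lipschitz costs. Throughout, $m\ge m_0$ for a sufficiently large absolute constant $m_0$.

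\section{Problem Formulation}\label{sec:form}
\subsection{Problem Definition}
The agents wish to solve
\begin{equation}\label{eq:prob}
\min_{x\in\mathbb R^m} f(x)=\frac1n\sum_{i=1}^n f_i(x).
\end{equation}

\begin{Assumption}\label{as:smooth}
Each $f_i$ has an $L$-Lipschitz gradient and may be non-convex. The average $f$ is $\chi$-strongly convex and has an $L_0$-Lipschitz gradient, where $\chi\le L_0\le L$. Its minimizer satisfies $|x^\star|\le R$, and $|\nabla f_i(0)|\le nLR$ for all $i$.
\end{Assumption}

The last condition serves only to bound the length of transmitted numbers. An algorithm \emph{succeeds} on an instance if its output satisfies $|\hat x-x^\star|\le\varepsilon R$ with probability at least $2/3$. We use two models.

In the \emph{value model}, each step chooses an agent $i$ and a point $x\in\mathbb R^m$, using all earlier answers, and receives the exact number $f_i(x)$. The cost is the number of steps. Communication is free, so such an algorithm can be run on any strongly connected graph.

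In the \emph{bit model}, agent $i$ knows $f_i$ completely. The agents write bits on a board that all can read. The board determines who writes next, and each bit is an arbitrary function of the board and the writer's cost. The output is determined by the board. The cost is the total number of bits.

In both models, algorithms are measurable, may use shared and private randomness, and have a budget $T$ that they obey on every input.

\subsection{Preliminaries}
The first lemma is a version, for log-concave weights, of the comparison used in \cite{Do}. Its proof follows the $L^2$ method behind the matrix-valued Pr\'ekopa and Brascamp--Lieb inequalities \cite{Ra,CE}.

\begin{Lemma}\label{lem:inv}
Let $\zeta\ge1$, let $\Omega$ be a bounded open convex set of positive definite matrices, and let $V$ be smooth and convex on $\mathbb S$. If $W$ has density proportional to $(\det W)^\zeta e^{-V(W)}$ on $\Omega$, then
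\[
\E[W^{-1}]\preceq\Big(1+\frac{m+1}{2\zeta}\Big)(\E W)^{-1}.
\]
\end{Lemma}
\begin{Proof}
By exhaustion and dominated convergence, we may assume that $\Omega$ has a smooth boundary and that its closure is positive definite. Write the density as $e^{-U}$. Let $(E_\alpha)$ be an orthonormal basis of $\mathbb S$, with corresponding derivatives $\partial_\alpha$. Then $\sum_\alpha E_\alpha^2=\frac{m+1}2I$.

For maps $u,u':\Omega\to\mathbb R^m$, put $(u,u')=\E[u^TWu']$. The formal adjoint of $\partial_\alpha$ is $-D_\alpha$, where
\[
D_\alpha=\partial_\alpha+W^{-1}E_\alpha-\partial_\alpha U,\qquad
D_\alpha\partial_\beta-\partial_\beta D_\alpha=W^{-1}E_\beta W^{-1}E_\alpha+\partial_{\alpha\beta}U .
\]
Fix $v\in\mathbb R^m$. Let $\varphi=W^{-1}v-(\E W)^{-1}v$ and $h=\E[v^TW^{-1}v]$. Then $\E[W\varphi]=0$ and $(\varphi,\varphi)=h-v^T(\E W)^{-1}v$.

By the Lax--Milgram theorem and elliptic regularity, the Neumann problem $-\sum_\alpha D_\alpha\partial_\alpha\psi=\varphi$ has a smooth solution. Put $u_\alpha=\partial_\alpha\psi$ and $s=\sum_\alpha E_\alpha u_\alpha$. On the boundary, $\sum_\alpha \mathsf n_\alpha u_\alpha=0$, where $\mathsf n$ is the outer normal. Two integrations by parts give
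\begin{align*}
(\varphi,\varphi)={}&\sum_{\alpha,\beta}(\partial_\beta u_\alpha,\partial_\alpha u_\beta)
-\int_{\partial\Omega}\sum_{\alpha,\beta}\mathsf n_\alpha(\partial_\beta u_\alpha)^TWu_\beta\,e^{-U}\\
&+\E[s^TW^{-1}s]+\E\sum_{\alpha,\beta}\partial_{\alpha\beta}U\,u_\alpha^TWu_\beta .
\end{align*}
The first term is non-negative because $\partial_\beta u_\alpha=\partial_\alpha u_\beta$. Differentiating the boundary condition tangentially turns the second term, with its sign, into $\int_{\partial\Omega}\sum_{\alpha,\beta}\partial_\beta\mathsf n_\alpha\,u_\alpha^TWu_\beta\,e^{-U}$. This is non-negative because $\Omega$ is convex.

For the last term, let $F_\alpha=W^{-1/2}E_\alpha W^{-1/2}$ and $t_\gamma=\sum_\alpha\ip{F_\alpha}{E_\gamma}W^{1/2}u_\alpha$. The Hessian of $-\log\det W$ has entries $\ip{F_\alpha}{F_\beta}$, and $V$ is convex. Hence
\[
\sum_{\alpha,\beta}\partial_{\alpha\beta}U\,u_\alpha^TWu_\beta\ge\zeta\sum_\gamma|t_\gamma|^2
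\ge\frac{2\zeta}{m+1}\Big|\sum_\gamma E_\gamma t_\gamma\Big|^2=\frac{2\zeta}{m+1}s^TW^{-1}s .
\]
Thus $(\varphi,\varphi)\ge(1+\frac{2\zeta}{m+1})\E[s^TW^{-1}s]$. On the other hand,
\[
(\varphi,\varphi)=\sum_\alpha(\partial_\alpha\varphi,u_\alpha)=-\E[v^TW^{-1}s]\le\big(h\,\E[s^TW^{-1}s]\big)^{1/2}.
\]
Therefore $h-v^T(\E W)^{-1}v\le h/(1+\frac{2\zeta}{m+1})$, which rearranges to the claim.
\end{Proof}

For an integer $3\le p\le m$, let $r=m+p$ and let $G$ be an $m\times r$ standard Gaussian matrix. Define
\begin{equation}\label{eq:wish}
W=\frac{GG^T}{r},\qquad k=\frac r{p-1},\qquad \zeta=\frac{p-1}2,\qquad X=\sqrt{\frac r{288}}\,(W-I).
\end{equation}
The law $\pi$ of $W$ has density proportional to $(\det W)^\zeta e^{-r\tr W/2}$. It satisfies $\E W=I$ and $\E W^{-1}=kI$ \cite{Mu}. Note that $k=1+\frac{m+1}{2\zeta}$, that $m/p\le k\le3m/p$, and that $k\le m$. Also $\E|X|^2\le m^2$ and $\E|X|^4\le Cm^4$. We regard $W$ and $X$ as two coordinates for the same variable.

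\begin{Lemma}\label{lem:wish}
\begin{enumerate}
\item There is an absolute constant $C_1\ge1$ such that, with probability at least $0.95$,
\[
\frac{I}{C_1k^2}\preceq W\preceq9I,\qquad e_1^TW^{-1}e_1\le C_1k,\qquad |W^{-1}e_1|^2\ge k^3/C_1 .
\]
\item There is a function $\tilde X$ of $X$ such that $\E|X-\tilde X|^2\le1$ and $\E e^{\ip v{\tilde X}}\le e^{|v|^2/16}$ for all $v\in\mathbb S$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
We have $\Prb(\|G\|>2\sqrt r+t)\le e^{-t^2/2}$ and $\E\|G^\dagger\|\le e\sqrt r/p$ \cite[Sec.~10]{HMT}. With Markov's inequality and $\E W^{-1}=kI$, these give the first two bounds of part (1).

Let $g^T$ be the first row of $G$ and $G_2$ the remaining rows. Block inversion gives
\[
|W^{-1}e_1|^2=(e_1^TW^{-1}e_1)^2\big(1+|(G_2G_2^T)^{-1}G_2g|^2\big).
\]
Write $\xi_j$ for a chi-square variable with $j$ degrees of freedom. Then $e_1^TW^{-1}e_1$ has the law of $r/\xi_{p+1}$, and the last squared norm has the law of $\xi_{m-1}/\xi_{p+2}$ \cite[Ch.~3]{Mu}. The ratios $\xi_j/j$ are bounded away from $0$ and $\infty$ in probability, uniformly in $j$. This gives the third bound.

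For part (2), let $W'$ be $W$ with its eigenvalues capped at $9$. Then $W'=G'G'^T/r$, where $G'$ is the projection of $G$ onto the convex set $\{\|G\|\le3\sqrt r\}$. So $W'$ is a $(6/\sqrt r)$-Lipschitz function of $G$, and $\tilde X=\sqrt{r/288}\,(W'-\E W')$ is $(1/\sqrt8)$-Lipschitz. Gaussian concentration \cite{BLM} gives the exponential bound. The tail bound on $\|G\|$ shows that $\E|X-\tilde X|^2$ is exponentially small in $m$.
\end{Proof}

\section{Main Results}\label{sec:main}
We first record the upper bound. We then construct the hard instances and analyze an arbitrary algorithm on them.

\subsection{A Gradient-Free Method with Finite Messages}
The next theorem combines known algorithms, including the accelerated variance reduction of \cite{SS}. We check that finite differences and rounding do not affect their rates.

\begin{Theorem}\label{th:up}
Under Assumption~\ref{as:smooth}, for every $n$ and every $0<\varepsilon\le1/2$, there is a successful algorithm with $T=\tilde O(nmK)$ in each model.
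\end{Theorem}
\begin{Proof}
Let $H=nmL/(\chi\varepsilon)$ and $\eta=\chi RH^{-C}$ with $C$ large. A \emph{call} produces $\nabla f_i(x)$ within error $\eta$. It costs $m+1$ values by forward differences. If $|x|\le H^{O(1)}R$, it costs $O(m\log H)$ bits by rounding. It suffices to use $\tilde O(nK)$ calls, and we treat the three terms of $K$ in turn.

Suppose that a function is $\lambda$-smooth and $\chi'$-strongly convex, and that its gradients have error at most $\eta'$. After $t$ steps, the fast gradient method on the ball of radius $R$ has objective error
\[
O\big(\lambda R^2e^{-ct\sqrt{\chi'/\lambda}}+\sqrt{\lambda/\chi'}\,\eta'^2/\chi'\big)
\]
\cite{DGN}. Applied to $f$, it uses $\tilde O(n\sqrt{L_0/\chi})$ calls.

The center-of-gravity method on this ball uses $O(m\log H)$ cuts, hence $\tilde O(nm)$ calls. An inexact cut at $x$ removes only points $z$ with $f(z)\ge f(x)-2\eta R$, so its usual volume analysis applies. Approximate values of $f(x)-f(0)$ identify the best center.

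Finally, let $\lambda=\max\{\chi,L/\sqrt n\}$. Apply the fast gradient method to the envelope $y\mapsto\min_x\{f(x)+\frac\lambda2|x-y|^2\}$. It is $\lambda$-smooth and $\chi/2$-strongly convex, with minimizer $x^\star$. Its gradient is $\lambda(y-z)$, where $z$ is the inner minimizer.

To find $z$, put $F_i=f_i+\frac\lambda2|\cdot-y|^2$, let $F$ be their average, and iterate
\[
x_{t+1}=x_t-s\big(\nabla F_i(x_t)-\nabla F_i(x_0)+\nabla F(x_0)+e_t\big),\qquad s=\frac{\lambda}{200L^2}.
\]
Here $i$ is uniform and $|e_t|\le3\eta$. The exact part of the direction has mean $\nabla F(x_t)$ and norm at most $2L|x_t-z|+4L|x_0-z|$. Strong convexity shows that $b_t=\E|x_t-z|^2$ satisfies
\[
b_{t+1}\le(1-s\lambda)b_t+s\lambda\big(b_0/4+19\eta^2/\lambda^2\big).
\]
After $\lceil2/(s\lambda)\rceil=O(n)$ steps, $b_t\le b_0/2+19\eta^2/\lambda^2$. Start from $y$ and restart $O(\log H)$ times. By Markov's inequality and a union bound, with probability at least $2/3$ all envelope gradients are accurate enough and all iterates have norm $H^{O(1)}R$. We abort if an iterate exceeds this norm. The total is $\tilde O(n\sqrt{\lambda/\chi})=\tilde O(n+n^{3/4}\sqrt{L/\chi})$ calls.
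\end{Proof}

\subsection{Masked Quadratic Costs}\label{sec:inst}
Take $W,X,k$ from \eqref{eq:wish}. Set
\[
\delta=\frac1{510C_1k^2},\qquad \rho=1-\delta^2,
\]
so that $\delta\ge m^{-3}$ and $\rho\ge1/2$. Let $Z_0,\dots,Z_n$ be standard Gaussian elements of $\mathbb S$, independent of each other and of $W$. With $\bar Z=\frac1n\sum_{i=1}^nZ_i$, define
\begin{equation}\label{eq:inst}
\begin{gathered}
S=X+\delta Z_0,\qquad B_i=\frac S{\sqrt n}+Z_i-\bar Z,\qquad A_i=I+\sqrt{\frac{288n}r}\,B_i,\\
f_i(x)=\alpha\big(\tfrac12x^TA_ix-\beta e_1^Tx\big).
\end{gathered}
\end{equation}
The public constants $\alpha,\beta>0$ are chosen later. The average of the $A_i$ is
\begin{equation}\label{eq:avg}
A=W+\delta\sqrt{288/r}\,Z_0 .
\end{equation}

Fix a deterministic algorithm with budget $T$, and let $\tau$ be its transcript. We compare the true law $\Prb$ with a reference law $\Gamma$, under which the $B_i$ are independent standard Gaussians. Under both laws, $S=n^{-1/2}\sum_iB_i$. The residuals $B_i-S/\sqrt n$ have the same distribution under both and are independent of $S$. Given $X$, the density of $(B_i)$ with respect to $\Gamma$ is therefore
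\begin{equation}\label{eq:ker}
\frac{\phi_{\delta^2I}(S-X)}{\phi_I(S)}=\frac{\phi_{\rho\delta^2I}(X-\rho S)}{\phi_{\rho I}(X)}\le\delta^{-d}e^{|X|^2}.
\end{equation}
Let $\Gamma_\tau$ be the law of $\tau$ under $\Gamma$. Then $(X,\tau)$ has density
\begin{equation}\label{eq:lik}
\ell_\tau(X)=\frac{\E_\Gamma[\phi_{\rho\delta^2I}(X-\rho S)\mid\tau]}{\phi_{\rho I}(X)}
\end{equation}
with respect to $\pi\otimes\Gamma_\tau$.

By \eqref{eq:ker}, the relative entropy of the true law of $\tau$ with respect to $\Gamma_\tau$ is at most $d\log(1/\delta)+m^2\le m^3$. By data processing, every event $\mathcal E$ determined by $\tau$ satisfies
\begin{equation}\label{eq:change}
\Gamma(\mathcal E)\le e^{-Q}\quad\Longrightarrow\quad\Prb(\mathcal E)\le2m^3/Q .
\end{equation}

\subsection{Complexity Analysis}
Let $a\in\mathbb S$, and let $N$ be an operator on $\mathbb S$ with $0\preceq N\preceq I$. If, under $\Gamma$ and given $\tau$, the sum $S$ is Gaussian with mean $a$ and covariance $I-N$, then \eqref{eq:lik} equals
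\[
\ell_{a,N}(X)=\frac{\phi_{\rho(I-\rho N)}(X-\rho a)}{\phi_{\rho I}(X)} .
\]
This function is log-concave, since $-\log\ell_{a,N}$ has Hessian
\begin{equation}\label{eq:Lam}
\Lambda=N(I-\rho N)^{-1}\succeq0 .
\end{equation}
The next lemma shows that the true likelihood is nearly of this form, with $\tr N$ of order $T/n$. It is the only step that distinguishes the two models for these instances.

From now on, $Q=m^{10}$ in the value model. In the bit model we assume $n\ge m^{220}$, put $Q=n^{1/22}\ge m^{10}$, and append to $\tau$ one bit per agent stating whether $|B_i|\le Q$.

\begin{Lemma}\label{lem:gauss}
There is a set of \emph{regular} transcripts, of probability at least $1-2m^3/Q$, and there are functions $a,N$ of $\tau$, zero for irregular $\tau$, such that
\begin{enumerate}
\item $|a|\le Q$, $\ 0\preceq N\preceq I$ and $\E\tr N\le2T/n+3$;
\item $|\log\ell_\tau(X)-\log\ell_{a,N}(X)|\le1/Q$ whenever $\tau$ is regular and $|X|\le Q$.
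\end{enumerate}
\end{Lemma}
\begin{Proof}
Let $a=\E_\Gamma[S\mid\tau]$. By Jensen's inequality,
\[
\Gamma(|a|>Q)\le e^{-Q^2/4}\,\E_\Gamma e^{|S|^2/4}=2^{d/2}e^{-Q^2/4}.
\]
Transcripts with $|a|>Q$ are declared irregular. At the end we reset $a$ and $N$ to zero on all irregular transcripts.

\emph{Value model.} Each answer is a known affine function of one $B_i$. Under $\Gamma$, successive Gaussian conditioning shows that, given $\tau$, the $B_i$ are independent Gaussians with covariances $I-P_i$. Here the $P_i$ are orthogonal projections of total rank at most $T$. Take $N=\frac1n\sum_iP_i$. Then $\tr N\le T/n$ and $\ell_\tau=\ell_{a,N}$ exactly. The probability bound follows from \eqref{eq:change}.

\emph{Bit model, regular transcripts.} The inputs that produce $\tau$ form a product set $R_1\times\dots\times R_n$. Under $\Gamma$, the $B_i$ are thus still independent given $\tau$. Let $a_i$ be their conditional means, and put
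\[
M=\frac1n\sum_iB_i\otimes B_i\,\mathbf 1_{\{|B_i|\le Q\}},\qquad M_\tau=\E_\Gamma[M\mid\tau].
\]
We have $\E_\Gamma|M-\E_\Gamma M|\le Q^2/\sqrt n=Q^{-9}$, and one agent changes $M$ by at most $2Q^2/n$. The bounded differences inequality \cite{BLM} gives
\[
\E_\Gamma\exp\big(Q^9|M-\E_\Gamma M|\big)\le e^{3/2}.
\]
By Jensen's inequality, the same bound holds for $|M_\tau-\E_\Gamma M|$. A Gaussian tail bound gives $|\E_\Gamma M-I|\le Q^{-5}/2$.

Declare $\tau$ irregular also if some $|B_i|>Q$ or if $|M_\tau-I|>Q^{-5}$. The total $\Gamma$-probability of irregularity is at most
\[
(n+1)2^{d/2}e^{-Q^2/4}+e^{3/2-Q^4/2}\le e^{-Q},
\]
so \eqref{eq:change} applies.

\emph{Bit model, the trace.} For regular $\tau$, the conditional covariance of $S$ is
\[
\Sigma=M_\tau-\frac1n\sum_ia_i\otimes a_i\preceq(1+Q^{-5})I .
\]
Let $N$ be the positive part of $I-\Sigma$. Then $0\preceq N\preceq I$ and
\[
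\|I-N-\Sigma\|\le Q^{-5},\qquad \tr N\le\frac1n\sum_i|a_i|^2+2dQ^{-5}.
\]
Jensen's inequality gives $\Gamma(B_i\in R_i)\,e^{|a_i|^2}\le\E_\Gamma e^{\ip{a_i}{B_i}}=e^{|a_i|^2/2}$, with $a_i$ held fixed. Hence
\begin{equation}\label{eq:means}
\sum_i|a_i|^2\le2\log(1/\Gamma(\tau)).
\end{equation}
Under $\Prb$, the mean of $\log(1/\Gamma(\tau))$ is the entropy of $\tau$ plus its relative entropy with respect to $\Gamma_\tau$. This is at most $(T+n)\log2+m^3$, which proves part (1).

\emph{Bit model, the likelihood.} We need a relative error bound far into the tails, and obtain it by exponential tilting. Fix a regular $\tau$ and work under $\Gamma(\cdot\mid\tau)$. The numerator of \eqref{eq:lik} is the density $q$, at $x=X-\rho a$, of
\[
\sum_i\frac{\rho(B_i-a_i)}{\sqrt n}+\sqrt\rho\,\delta Z,
\]
where $Z$ is an independent standard Gaussian. This vector has covariance $J=\rho^2\Sigma+\rho\delta^2I$, and $\frac{\delta^2}2I\preceq J\preceq2I$. Let $\Psi$ be its Laplace transform.

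For complex $z$ with $|z|\le2Q^2$, the pairing of $z$ with each of the $n$ summands is centered and has modulus at most $4Q^3/\sqrt n$. Taylor expansion and independence give
\begin{equation}\label{eq:lap}
\Psi(z)=\exp\big(\tfrac12z^TJz+O(Q^9/\sqrt n)\big)=\exp\big(\tfrac12z^TJz+O(Q^{-2})\big).
\end{equation}
Let $h=J^{-1}x$. Since $|x|\le2Q$, we have $|h|\le4Q/\delta^2\le Q^2$. Fourier inversion of the tilted density gives
\[
q(x)=(2\pi)^{-d}\int e^{-(h+\mathrm i\omega)^Tx}\,\Psi(h+\mathrm i\omega)\,d\omega .
\]
For $|\omega|\le Q^2$, by \eqref{eq:lap} the integrand equals
\[
e^{-h^TJh/2}\,e^{-\omega^TJ\omega/2}\,\big(1+O(Q^{-2})\big).
\]
For $|\omega|>Q^2$, the Gaussian summand gives $|\Psi(h+\mathrm i\omega)|\le\Psi(h)e^{-\delta^2|\omega|^2/4}$. The integrand then has modulus at most $2e^{-h^TJh/2}e^{-\delta^2|\omega|^2/4}$. Moreover,
\[
\frac{\int_{|\omega|>Q^2}e^{-\delta^2|\omega|^2/4}d\omega}{\int e^{-\omega^TJ\omega/2}d\omega}\le(8/\delta^2)^{d/2}e^{-\delta^2Q^4/8}\le Q^{-2}.
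\]
It follows that $q(x)=\phi_J(x)(1+O(Q^{-2}))$.

Finally, $J$ and $\rho(I-\rho N)$ differ by at most $Q^{-5}$ in operator norm, and both dominate $\frac{\delta^2}2I$. Exchanging them changes the Gaussian log-density at $x$ by at most $(d\delta^{-2}+8Q^2\delta^{-4})Q^{-5}=O(Q^{-1.8})$. This proves part (2).
\end{Proof}

The operator $N$ is chosen adaptively, so it might align with $X$. The next lemma limits this effect.

\begin{Lemma}\label{lem:energy}
$\E\ip{NX}X\le C(1+T/n)\log m$.
\end{Lemma}
\begin{Proof}
For $t\in[0,1]$, convexity gives $-\frac12\log(1-\rho t)\le t\log(1/\delta)$. Since $(I-\rho N)^{-1}\succeq I$ and $\rho\ge1/2$,
\[
\log\ell_{a,N}(X)\le\tr N\,\log(1/\delta)+\ip aX-|a|^2/4 .
\]
Let $\mathcal B$ be the event that $\tau$ is irregular or $|X|>Q$. Then $\Prb(\mathcal B)\le3m^{-7}$, and $|a|\le|X|$ on $\mathcal B$. Using Lemma~\ref{lem:gauss} off $\mathcal B$ and \eqref{eq:ker} on $\mathcal B$, we get
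\begin{equation}\label{eq:upper}
\log\ell_\tau(X)\le\tr N\,\log\tfrac1\delta+\ip aX-\tfrac14|a|^2+1+\mathbf 1_{\mathcal B}\big(d\log\tfrac1\delta+3|X|^2\big).
\end{equation}
By the Cauchy--Schwarz inequality, the last term has mean at most $1$.

Now hold $a,N$ fixed and let $Z$ be standard Gaussian in $\mathbb S$. Lemma~\ref{lem:wish}-(2) gives
\[
\E_\pi e^{\ip{N\tilde X}{\tilde X}+\ip a{\tilde X}}
=\E_Z\E_\pi e^{\ip{\sqrt2N^{1/2}Z+a}{\tilde X}}
\le e^{|a|^2/8}\,\E_Ze^{\ip{NZ}Z/4}\le e^{|a|^2/8+\tr N/2}.
\]
So $g=\ip{N\tilde X}{\tilde X}+\ip a{\tilde X}-|a|^2/8-\tr N/2$ satisfies $\E_{\pi\otimes\Gamma_\tau}e^g\le1$. Equivalently, $\E[e^g/\ell_\tau(X)]\le1$. Jensen's inequality yields $\E g\le\E\log\ell_\tau(X)$.

Combine this with \eqref{eq:upper} and with $\ip a{X-\tilde X}-|a|^2/8\le2|X-\tilde X|^2$. We obtain
\[
\E\ip{N\tilde X}{\tilde X}\le\big(\tfrac12+\log\tfrac1\delta\big)\E\tr N+4 .
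\]
The claim follows from $\ip{NX}X\le2\ip{N\tilde X}{\tilde X}+2|X-\tilde X|^2$ and $\delta\ge m^{-3}$.
\end{Proof}

We can now show that a cheap algorithm cannot find a direction in which $W^{-1}$ is large.

\begin{Lemma}\label{lem:dir}
For every unit vector $u$ determined by $\tau$ and every $t>0$,
\[
\Prb(u^TW^{-1}u\ge t)\le\frac1{10}+\frac kt\Big(3+C\Big(1+\frac Tn\Big)\frac{\log m}m\Big).
\]
\end{Lemma}
\begin{Proof}
Let $\pi_\tau$ be the true posterior law. Call $\tau$ \emph{good} if it is regular and $\pi_\tau(|X|>Q/2)\le1/Q$. By Markov's inequality, $\tau$ is good with probability at least $1-3m^3/Q$.

For good $\tau$, let $\nu$ be the probability measure proportional to $\ell_{a,N}\mathbf 1_{\{|X|\le Q\}}\pi$. It is log-concave. Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:dom}
d\nu/d\pi_\tau\le e^{2/Q}/(1-1/Q)\le1+4/Q .
\end{equation}
Put $\bar W=\E_\nu W$, $Y=k^{-1}\E_\nu W^{-1}$ and $v=\tr(\Lambda\operatorname{Cov}_\nu X)$.

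\emph{Step 1: a trace identity.} The density of $\nu$ is $e^{-U}$, where $U=-\zeta\log\det W+\frac12\ip{\Lambda X}X$ plus an affine function. Apply the divergence theorem to $(W-\bar W)e^{-U}$. The density vanishes on singular matrices, so
\[
d-\big(-\zeta m+\zeta k\tr(Y\bar W)+v\big)=b,
\]
where $b$ is the flux through the sphere $|X|=Q$.

The function $F(s)=\nu(|X|\le s)$ is log-concave by Pr\'ekopa's theorem, and $F(Q/2)\ge1/2$ by \eqref{eq:dom}. Writing $F'(Q)$ for the left derivative, we get
\[
b\le2QF'(Q)\le4\log(1/F(Q/2))\le3 .
\]
Since $\zeta k=r/2$ and $d+\zeta m=mr/2$,
\begin{equation}\label{eq:trace}
\tr(Y\bar W)\ge m-2(v+3)/r .
\end{equation}

\emph{Step 2: the norm of $Y$.} Lemma~\ref{lem:inv} gives $\bar W\preceq Y^{-1}$. Let $y_j$ be the eigenvalues of $Y$, and let $w_j$ be the diagonal entries of $\bar W$ in an eigenbasis of $Y$. Then $0<w_jy_j\le1$, so
\[
\sum_j(\sqrt{y_j}-\sqrt{w_j})^2\le\tr Y+\tr\bar W-2\tr(Y\bar W).
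\]
If $y_j\ge1$, the $j$th summand is at least $(\sqrt{y_j}-1/\sqrt{y_j})^2\ge y_j-2$. With \eqref{eq:trace}, this gives
\[
\|Y\|\le2+(\tr Y+\tr\bar W-2m)+4(v+3)/r .
\]
By \eqref{eq:dom} and $\E\tr(W+W^{-1}/k)=2m$,
\[
\E[\mathbf 1_{\rm good}(\tr Y+\tr\bar W-2m)]\le8m/Q+6m^4/Q .
\]
Consequently,
\begin{equation}\label{eq:Y}
\E[\mathbf 1_{\rm good}\|Y\|]\le3+\frac4m\E[\mathbf 1_{\rm good}\,v].
\end{equation}

\emph{Step 3: the size of $v$.} Expand $v$ in an eigenbasis of $N$. By \eqref{eq:Lam} and the Brascamp--Lieb variance inequality \cite{BL}, each eigenvector contributes at most $1$. At most $2\tr N$ eigenvalues of $N$ exceed $1/2$. On the remaining eigenvectors, $\Lambda\preceq2N$. Using \eqref{eq:dom} again,
\[
v\le2\tr N+4\E[\ip{NX}X\mid\tau].
\]
Lemmas~\ref{lem:gauss} and \ref{lem:energy} give $\E[\mathbf 1_{\rm good}\,v]\le C(1+T/n)\log m$.

For good $\tau$, \eqref{eq:dom} and Markov's inequality give $\pi_\tau(u^TW^{-1}u\ge t)\le4/Q+k\|Y\|/t$. Averaging over $\tau$ and using \eqref{eq:Y} completes the proof.
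\end{Proof}

An approximate minimizer supplies exactly such a direction.

\begin{Theorem}\label{th:quad}
There are absolute constants $c_1,k_0,\varepsilon_0>0$ with the following property. Suppose that $\varepsilon\le\varepsilon_0$ and
\[
k_*:=c_1\min\big\{(n\log(en))^{-1/4}\sqrt{L/\chi},\ \sqrt{L_0/\chi},\ m\big\}\ge k_0 .
\]
Consider an algorithm in the value model, or in the bit model with $n\ge m^{220}$. If it succeeds on all quadratic instances that satisfy Assumption~\ref{as:smooth} with $f_i(0)=0$ and $|\nabla f_i(0)|\le LR$, then
\[
T\ge c\,nmk_*/\log m .
\]
\end{Theorem}
\begin{Proof}
Take $c_1\le1/3$, $k_0\ge1$ and $p=\lceil m/k_*\rceil$. Then $3\le p\le m$ and $\frac34k_*\le k\le3k_*$. Use the instance \eqref{eq:inst} with
\[
\alpha=2C_1k^2\chi,\qquad\beta=R/(2C_1k^{3/2}).
\]
With probability at least $0.9$, the bounds of Lemma~\ref{lem:wish}-(1) hold, $\|Z_0\|\le3\sqrt m$, and $\max_i\|Z_i\|\le C\sqrt{m+\log n}$. We check that the instance is then admissible.

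By \eqref{eq:avg}, $\|A-W\|\le51\delta=1/(10C_1k^2)$. Hence
\[
\chi I\preceq\alpha A\preceq10\alpha I,\qquad\|\alpha A_i\|\le C\alpha\sqrt{n\log(en)} .
\]
For $c_1$ small, these upper bounds are at most $L_0$ and $L$, respectively. Put $w=W^{-1}e_1$. Then $k^3/C_1\le|w|^2\le C_1^2k^3$. The minimizer $x^\star=\beta A^{-1}e_1$ satisfies
\[
|x^\star-\beta w|\le\beta\|A^{-1}\|\,\|A-W\|\,|w|\le\beta|w|/5 .
\]
In particular, $|x^\star|\le R$. Also $|\nabla f_i(0)|=\alpha\beta\le LR$.

With probability at least $0.6$, these bounds hold and the output is accurate. Fix the algorithm's random choices so that this remains true. Let $\varepsilon_0=\min\{1/100,\,1/(10C_1^{3/2})\}$. On this event, $|\hat x-\beta w|\le\frac25\beta|w|$. So $u=\hat x/|\hat x|$, defined arbitrarily if $\hat x=0$, satisfies $(u^Tw)^2\ge|w|^2/2$. By the Cauchy--Schwarz inequality,
\[
u^TW^{-1}u\ge\frac{(u^TW^{-1}e_1)^2}{e_1^TW^{-1}e_1}\ge\frac{k^2}{2C_1^2}.
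\]
Lemma~\ref{lem:dir} with $t=k^2/(2C_1^2)$ now gives
\[
\frac k{4C_1^2}\le3+C\Big(1+\frac Tn\Big)\frac{\log m}m .
\]
For $k_0$ and $m_0$ large, this is the claim.
\end{Proof}

We now state the main result.

\begin{Theorem}\label{th:main}
Let $m\ge m_0$ and $\varepsilon\le\varepsilon_0$. Every algorithm that succeeds on all instances satisfying Assumption~\ref{as:smooth} has
\[
T\ge\frac{c\,nmK}{\log^2(nm)} .
\]
This holds in the value model for every $n$, and in the bit model for $n\ge m^{220}$. In these cases the optimal cost is $\tilde\Theta(nmK)$.
\end{Theorem}
\begin{Proof}
We first show $T\ge cnm$ by the product-posterior argument familiar from distributed mean estimation \cite{BG}. Let $b_1,\dots,b_n$ be independent standard Gaussians in $\mathbb R^m$, and let
\[
f_i(x)=\tfrac\chi2|x|^2-\chi R\sqrt{n/(4m)}\;b_i^Tx,\qquad s=n^{-1/2}\sum_ib_i .
\]
Then $x^\star=Rs/(2\sqrt m)$. With probability at least $0.99$, we have $\big||s|-\sqrt m\big|\le0.01\sqrt m$ and $\sum_i|b_i|^2\le4nm$. In that case Assumption~\ref{as:smooth} holds.

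Fix the random choices so that these bounds hold and the output is accurate with probability at least $0.66$. On this event, $u=\hat x/|\hat x|$ satisfies $u^Ts\ge0.95\sqrt m$. Elsewhere $u^Ts\ge-|s|$. Hence
\[
\E[u^Ts]\ge(0.66\cdot0.95-0.34\cdot1.01-0.1)\sqrt m\ge0.18\sqrt m .
\]
Let $a_i=\E[b_i\mid\tau]$. In both models the $b_i$ are independent given $\tau$, so $\E[a_i^Ta_j]=\E[b_i^Tb_j]=0$ for $i\ne j$. Also $\E\sum_i|a_i|^2\le2T$, by Gaussian conditioning for values and by the argument for \eqref{eq:means} for bits. Thus
\[
0.18^2m\le\E\big|\E[s\mid\tau]\big|^2\le2T/n .
\]

Together with Theorem~\ref{th:quad}, this gives $T\ge cnm(1+k_*)/\log m$ for every value of $k_*$. Since $1+k_*\ge cK/\log^{1/4}(en)$, the lower bound follows. Theorem~\ref{th:up} gives the upper bound.
\end{Proof}

\begin{Remark}
In the value model we used only that an answer is a linear functional of one local cost. The lower bound therefore also holds if a query may return any directional derivative, any exact Gaussian-smoothed value, or any other scalar linear measurement of $f_i$.
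\end{Remark}

We turn to the class for which the gradient-free method of \cite{PH} was designed, normalized as follows.

\begin{Assumption}\label{as:lip}
Each $f_i$ is $1$-Lipschitz on $\mathbb R^m$ and may be non-convex and non-smooth. The average $f$ is convex and has a minimizer in the unit ball.
\end{Assumption}

\begin{Corollary}
Let $m\ge m_0$ and $\varepsilon\le\varepsilon_0^2/(10m^2\sqrt{n\log(en)})$. Under Assumption~\ref{as:lip}, finding $\hat x$ with $f(\hat x)-\min f\le\varepsilon$ with probability $2/3$ requires at least $cnm^2/\log m$ values. It requires as many bits if $n\ge m^{220}$. In both models $\tilde O(nm^2)$ suffices.
\end{Corollary}
\begin{Proof}
The method of \cite{LSV} minimizes $f$ over the unit ball with $\tilde O(m^2)$ evaluations of inverse-polynomial precision. Each evaluation of $f-f(0)$ costs $O(n)$ values or $\tilde O(n)$ bits.

For the lower bound, take $R=1$, $L=L_0=1/5$ and $\chi=2\varepsilon/\varepsilon_0^2$. Then $k_*=c_1m$. Given quadratics as in Theorem~\ref{th:quad}, define
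\[
\tilde f_i(x)=tf_i(x/t)+2L(t-1),\qquad t=\max\{1,|x|\}.
\]
One value of $\tilde f_i$ needs one value of $f_i$. On the unit ball,
\[
|\nabla f_i|\le2L,\qquad|f_i|\le\tfrac32L,\qquad|f_i(y)-y^T\nabla f_i(y)|\le L/2 .
\]
So $\tilde f_i$ is $\frac92L$-Lipschitz, hence $1$-Lipschitz.

The function $tf(x/t)+2L(t-1)$ is jointly convex in $(x,t)$ and is increasing in $t$ on the convex region $t\ge\max\{1,|x|\}$. The average $\tilde f$ is its minimum over $t$ in that region, and is therefore convex. Moreover, $\tilde f(x)\ge f(x/t)$, with equality on the unit ball. Thus $(\tilde f_i)$ satisfies Assumption~\ref{as:lip}.

An $\varepsilon$-minimizer of $\tilde f$ projects to an $\varepsilon$-minimizer of $f$, which lies within $\sqrt{2\varepsilon/\chi}=\varepsilon_0$ of $x^\star$. Theorem~\ref{th:quad} applies.
\end{Proof}

\section{Illustrative Examples}\label{sec:ex}
\subsection{Comparison with Convex Local Costs}
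If every $f_i$ is convex and $L$-smooth, accelerated variance reduction \cite{AZ} with finite differences uses $\tilde O(m(n+\sqrt{nL/\chi}))$ values. Take $L_0=L$ and $n\le L/\chi\le\sqrt n\,m^2$. Theorem~\ref{th:main} then gives $\tilde\Theta(mn^{3/4}\sqrt{L/\chi})$ for non-convex local costs. In this range, giving up local convexity costs a factor of at least $n^{1/4}$, up to logarithms.

A single non-convex agent can cause the difficulty. Add $\frac L2|x|^2$ to the first $n-1$ hard costs and subtract the total from the last. The sum and the lower bounds are unchanged, and only the last cost is non-convex. The local smoothness constant becomes $nL$.

\subsection{Privacy Enhancement Example}
The hard instances can be produced by the mechanism of Sec.~\ref{sec:mot}. Give every agent the same strongly convex quadratic $F_i=f$, and let $h_i=f_i-f$. These masks sum to zero, so they can be generated by exchanging functions along a spanning tree.

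Let $\kappa=L_0/\chi$ be at most $m^2$ and above a large constant. Before masking, one agent can solve the problem alone with $\tilde O(m\sqrt\kappa)$ values and announce the answer with $\tilde O(m)$ bits. After adding masks of curvature $O(L_0\sqrt{n\log(en)})$, Theorem~\ref{th:quad} shows that the network needs $\Omega(nm\sqrt\kappa/\log m)$ values. If $n\ge m^{220}$, it needs as many bits. On average, every agent must then do nearly as many evaluations as the whole unmasked problem required.

\section{Conclusions}
For strongly convex sums of smooth non-convex costs, we determined the number of function values needed, up to logarithmic factors, for every number of agents. When the number of agents is at least a large fixed power of the dimension, the same quantity governs the number of bits in an arbitrary broadcast protocol. For Lipschitz costs at high accuracy, the answer is $\tilde\Theta(nm^2)$.

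Three questions are not settled here: the bit complexity with few agents, the exact logarithmic factors (including the dependence on $\log(1/\varepsilon)$), and the complexity of the Lipschitz class at intermediate accuracy.

\end{document}
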